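# Mismatch by Design: When a Single Welfare Constraint Is an Approximately Optimal Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint is only one of many ways to regulate a bank. We ask how much a regulator gives up by using one when it does not know the borrowers' utilities and has only a prior over the bank's revenues. Suppose that revenues are independent across segments of the protected group, with arbitrary distributions, and that revenues from the advantaged group are known. Take any regulation that never harms the protected group, possibly using fines and randomization. We construct a single welfare constraint that respects the same bound on the bank's worst-case loss and delivers at least $1/12$ of the protected group's expected gain, simultaneously for all nonnegative underlying utilities. The constraint is a one-sided version, with a baseline, of the Welfare-Equalizing constraint of Ben-Porat, Sandomirskiy, and Tennenholtz. When the losses on individual segments are small, the fraction tends to one and the advantaged group's loss vanishes.

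In general, the utilities in the constraint must differ from the true ones. With $n$ segments, every regulation based on true group welfare can be worse by a factor of order $\sqrt n$. We also show that the two assumptions on revenues can be weakened but not dropped.

## 1 Introduction

Most proposals for fair Machine Learning have the same form: compute one statistic for each group and require the statistics to be close. A regulator who supervises a bank has many other instruments. It can impose separate rules on each kind of borrower, let the bank choose among compliance plans, charge fines, or randomize. The literature compares fairness constraints with each other, but says much less about whether a fairness constraint is a good instrument in the first place.

Ben-Porat, Sandomirskiy, and Tennenholtz (2021), henceforth BST, provide a framework for this question. In their model a bank maximizes revenue, borrowers have *underlying* utilities, and the regulator requires the two groups to have equal welfare according to some *assumed* utilities. These Welfare-Equalizing (WE) constraints include Demographic Parity and Equal Opportunity. BST show that a mismatch between the two utilities can harm the disadvantaged group, and that no harm occurs if both utilities identify the same group as disadvantaged.

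Their theorem determines the sign of the effect. Doing nothing also causes no harm, so a regulator needs to know more: how much the protected group can gain, which assumed utilities deliver that gain, and who pays for it. BST raise the last question in their conclusions. When the bank's revenues are private, these are questions about multidimensional mechanism design, where exact solutions are rarely available.

### 1.1 Our contribution

We divide the population into segments and let the bank privately know its revenue from each. A regulation is any menu of lending policies and fines. Its *gain* is the expected increase in the protected group's underlying welfare over the unregulated outcome. Its *price* is the largest share of revenue that it can take from a bank. As usual in mechanism design, the regulator knows the prior, and an indifferent bank follows the regulator's recommendation.

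Assume for now that revenues are independent across protected segments and that revenues from the advantaged group are known. Our main result, Theorem 5, says the following.

> *For every harmless regulation, a single WE constraint with the same price bound achieves at least $1/12$ of its gain, whatever the underlying utilities are.*

Our WE constraints are one-sided and include a baseline, and their assumed utilities may vary within a segment. The construction does not use the underlying utilities. It reproduces a constant fraction of the additional loans in every segment, at every level of profitability. The theorem also covers regulations that can be harmful, with a factor that depends on the advantaged group's share of revenue.

The assumed utilities in our construction act as incentives for the bank, and they need not resemble the borrowers' tastes. Example 4 shows that this freedom is needed.

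> *Even when the underlying utilities are known, every regulation based on true group welfare can lose a factor of order $\sqrt n$ against a mismatched WE constraint.*

We then turn to the distribution of the price (Theorem 7).

> *If the losses on individual segments are small, a WE constraint achieves almost all the gain of any harmless regulation, and the advantaged group loses almost nothing.*

Finally, a convex program determines the best gain at every price up to a constant factor and produces the assumed utilities (Corollary 10).

These results rest on a restriction that all regulations obey. A bank earns an information rent in every segment where it is encouraged to lend. Under independence the variances of these rents add up, and their sum is limited by what the regulator can take away. This restriction, together with two simpler ones, characterizes the achievable effects up to a constant factor.

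### 1.2 Related Work on Regulation and Delegation

Hardt, Price, and Srebro (2016), Corbett-Davies et al. (2017), and BST describe the best classifier under a given constraint. Hossain, Mladenovic, and Shah (2020) proposed equalizing group welfare independently of BST. Liu et al. (2018), Hu and Chen (2020), and Mittelstadt, Wachter, and Russell (2023) show how constraints can backfire. Rambachan et al. (2020) and Blattner, Nelson, and Spiess (2021) study the oversight of a privately informed decision-maker through audits and explanations. We know of no earlier constant-factor guarantee for a group-fairness constraint against all regulations.

Our problem is one of delegation with an outside option, which Kartik, Kleiner, and Van Weelden (2021) study in one dimension. In several dimensions, Kleiner (2022) gives conditions for optimality. Frankel (2016) shows that a cap on a weighted sum of actions can be optimal, and that caps approach the first best when there are many independent decisions; see also Jackson and Sonnenschein (2007). Theorem 7 uses the same averaging effect. Theorem 5 needs neither a large market nor regular distributions. In this respect it resembles the result of Babaioff et al. (2020) on selling independent goods, although its proof is different.

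We borrow two ideas. Orthogonality bounds on the influence of independent variables appear in Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000). Shifting an additive score and truncating it to a bounded range is used by Hartline et al. (2023), and related clipping by Saig, Talgam-Cohen, and Tolkowsky (2026). Those two papers concern hidden effort, whereas here actions are observed and costs are hidden.

### 1.3 Paper structure

Section 2 presents the model and the restrictions satisfied by all regulations. Section 3 proves the main theorem and examines its assumptions. Section 4 shows how to compute the constraint. The appendices contain the remaining proofs.

## 2 Model

We keep the three parties of BST and make the bank's revenues private. We write $x^+=\max\{x,0\}$.

**Borrowers.** The protected group consists of segments $i\in I=\{1,\dots,n\}$, and the advantaged group consists of finitely many segments $j\in J$. A segment is a continuum of borrowers with the same observable attributes. A classifier $c\in[0,1]^{I\cup J}$ specifies the approval rate in each segment.

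**The bank.** The bank's revenue is $r\cdot c$, where only the bank knows $r\in\mathbb R^{I\cup J}$. Without regulation, it approves exactly the segments with positive revenue and earns
$$R(r)=R_0(r)+R_1(r),\qquad R_0(r)=\sum_{i\in I}r_i^+,\qquad R_1(r)=\sum_{j\in J}r_j^+ .$$
We call $k_i=(-r_i)^+$ the *loss* on protected segment $i$.

The vector $r$ is drawn from a known prior. Let $B,B_0,B_1$ be the expectations of $R,R_0,R_1$. We assume that $0<B_1\le B<\infty$ and that $\mathbb P(r_i=0)=0$ for $i\in I$. The prior is *independent* if $r_1,\dots,r_n$ and the vector $(r_j)_{j\in J}$ are mutually independent.

A constraint influences the bank by limiting its business with the advantaged group. The regulator therefore needs some knowledge of what that business is worth.

**Definition 1.** For $\gamma\in(0,1]$, the prior is *$\gamma$-predictable* if there are numbers $\pi_j\ge0$ and $z\in(0,B_1]$ such that
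$$z\cdot\mathbb P(Z\ge z)\ge\gamma B_1,\qquad\text{where } Z=\sum_{j\in J}\pi_j\mathbf 1\{r_j\ge\pi_j\}.$$

Here are three examples.

- If the advantaged revenues are known, take $\pi_j=r_j^+$ and $z=B_1$. Then $\gamma=1$.
- If $\pi_j\le r_j^+\le\alpha\pi_j$ almost surely, take $z=\sum_j\pi_j$. Then $\gamma=1/\alpha$.
- If $\mathbb P(r_j\ge\mathbb E r_j^+)\ge q$ whenever $\mathbb Er_j^+>0$, take $\pi_j=\mathbb Er_j^+$ and $z=qB_1/2$. Since $Z\le B_1$ and $\mathbb EZ\ge qB_1$, we get $\gamma=q^2/4$ under any correlation within $J$.

**The regulator.** A *regulation* $M$ is a menu of pairs $(c,\tau)$, where $c$ is a classifier and $\tau\ge0$ is a fine. It comes with a measurable recommendation $(c(r),\tau(r))$ that maximizes $r\cdot c-\tau$ over the menu for every $r\in\mathbb R^{I\cup J}$. The bank's payoff $\Pi(r)=r\cdot c(r)-\tau(r)$ therefore satisfies
$$\Pi(r')\ge\Pi(r)+c(r)\cdot(r'-r)\qquad\text{for all }r,r'.\tag{1}$$

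For $\rho\in(0,1]$, the regulation has *price at most $\rho$* if $\Pi(r)\ge(1-\rho)R(r)$ for all $r$. Any regulation that lets the bank stop lending without a fine has price at most $1$, and we consider only regulations with price at most $1$.

Approving all of protected segment $i$ gives its members an underlying utility $v_i(r_i)\ge0$. The functions $v_i$ are arbitrary apart from integrability, so the value of a loan may be related to its profitability in any way. The *gain* of $M$ is
$$G_v(M)=\mathbb E\sum_{i\in I}v_i(r_i)\big(c_i(r)-\mathbf 1\{r_i>0\}\big).$$
The regulation is *harmless* if $c_i(r)=1$ whenever $i\in I$ and $r_i>0$. Equivalently, there are no $r$ and $v$ for which it lowers the protected group's welfare.

**Definition 2 (WE constraint).** Fix a *baseline* $\theta\ge0$ and continuous nondecreasing functions $f_i,f_j$ on $[0,1]$ that vanish at $0$, with $f_i$ concave for $i\in I$ and $f_j$ convex for $j\in J$. The corresponding *WE constraint* charges no fines and permits the classifiers satisfying
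$$W_1(c)\le\big(W_0(c)-\theta\big)^+,\qquad W_0(c)=\sum_{i\in I}f_i(c_i),\qquad W_1(c)=\sum_{j\in J}f_j(c_j).$$

Up to normalization, $W_0$ and $W_1$ are group welfares in the sense of BST. To see this, add a uniform lottery number $q\in[0,1]$ to each borrower's attributes, and let her assumed utility be the slope of her segment's function at $q$. Within a segment, the bank can approve protected borrowers in decreasing order of assumed utility, and advantaged borrowers in increasing order. The resulting totals are $W_0$ and $W_1$.

BST require $W_0=W_1$. We use an inequality with a baseline, and we always allow the bank to lend only to the protected group. Every WE constraint is harmless, because raising $c_i$ for $i\in I$ preserves feasibility.

### 2.1 Special cases of regulations

Suppose that repayment probabilities are public, as in BST, and that the bank's margins are private. Then Demographic Parity, Equal Opportunity, Equalized Odds, the four-fifths rule, and individual fairness are sets of permitted classifiers. So are their unions and intersections. Penalties for disparity correspond to fines.

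Random regulations are covered as well. Averaging $c(r)$ and $\tau(r)$ over the regulator's randomness preserves (1), the price bound, harmlessness, and the expected gain. The model does not cover subsidies or audits that verify $r$.

### 2.2 Structural properties of arbitrary regulations

We summarize a regulation by how much it makes the bank lend to each protected segment at each level of loss. A *supply curve* is a nonincreasing integrable function $y_i:(0,\infty)\to[0,1]$. For a profile $y=(y_i)_{i\in I}$, define the *rent* and the *cost* of segment $i$ by
$$U_i(k)=\int_k^\infty y_i(\kappa)\,d\kappa,\qquad C_i=k_i\,y_i(k_i),$$
with $C_i=0$ when $k_i=0$. Three quantities measure how demanding the profile is:
$$h(y)=\max_iU_i(0),\qquad m(y)=\sum_i\mathbb EC_i,\qquad s(y)=\Big(\sum_i\operatorname{Var}U_i(k_i)\Big)^{1/2}.$$
The gain of the profile is $G_v(y)=\sum_i\mathbb E\big[v_i(r_i)\,y_i(k_i)\,\mathbf 1\{r_i<0\}\big]$. All four quantities scale linearly with $y$.

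**Proposition 3.** *Let the prior be independent and let $M$ be a regulation. The functions $y_i(k)=\mathbb E\,c_i(-k,r_{-i})$ are supply curves, and $G_v(M)\le G_v(y)$ for all $v$. Moreover:*

*(a) If $M$ is harmless and has price at most $\rho$, then $h,m\le\rho B_1$ and $s\le\rho B_1/2$.*

*(b) If $M$ has price at most $1$, then $h,m\le B$ and $s\le1.3B$.*

**Proof of Proposition 3.** Let $P_i(\xi)=\mathbb E\,\Pi(\xi,r_{-i})$. It is finite and nonnegative because $0\le\Pi\le R$. By (1), it is convex with subgradient $\mathbb E\,c_i(\xi,r_{-i})\in[0,1]$. Hence $y_i$ is nonincreasing and
$$U_i(k)=P_i(-k)-P_i(-\infty).\tag{2}$$
By independence, $\mathbb E[\Pi\mid r_i]=P_i(r_i)$, and $\mathbb E[c_i\mid r_i]=y_i(k_i)$ when $r_i<0$. Thus $m=\mathbb E\sum_ik_ic_i(r)$. Profitable segments contribute at most zero to the gain, so $G_v(M)\le G_v(y)$.

Put $\varphi_i=U_i(k_i)-\mathbb EU_i(k_i)$ and $S=\sum_i\varphi_i$. The $\varphi_i$ are independent and centered, so $\mathbb ES^+=\frac12\mathbb E|S|\le s/2$. The same bound holds for $S-\varphi_i$.

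(a) Obtain $\bar r$ from $r$ by replacing the positive protected coordinates with $0$. By harmlessness, $\Pi$ has slope $1$ in each such coordinate while that coordinate is positive. Hence $\Pi(r)=\Pi(\bar r)+R_0(r)$. Define
$$Q(r)=\Pi(r)-R_0(r)-(1-\rho)R_1(r).$$
Then $Q(r)=Q(\bar r)$, and the price bound at $\bar r$ gives $Q\ge0$. Since also $\Pi\le R-\sum_ik_ic_i$, we have
$$0\le Q(r)\le\rho R_1(r)-\sum_ik_ic_i(r).\tag{3}$$
Taking expectations gives $m\le\rho B_1$.

By (2), $\mathbb EQ(-k,r_{-i})$ differs from $U_i(k)$ by a constant. It lies in $[0,\rho B_1]$ for every $k\ge0$, so $h\le\rho B_1$. For the same reason, $\mathbb E[Q\mid r_i]$ differs from $\varphi_i$ by a constant. Therefore
$$s^2=\sum_i\mathbb E[Q\varphi_i]=\mathbb E[QS]\le\rho\,\mathbb E[R_1S^+]=\rho B_1\,\mathbb ES^+\le\rho B_1s/2 .$$

(b) Equation (2) gives $U_i(0)\le P_i(0)\le B$. From $0\le\Pi\le R-\sum_ik_ic_i$ we get $m\le B$.

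Both $\varphi_i$ and $P_i(r_i)-\varphi_i$ are nondecreasing functions of $r_i$, so their covariance is nonnegative. Thus $\mathbb E[\Pi\varphi_i]\ge\operatorname{Var}\varphi_i$, and
$$s^2\le\mathbb E[\Pi S]\le\mathbb E[R_1S^+]+\sum_i\mathbb E[r_i^+S^+].$$
We have $S^+\le h+(S-\varphi_i)^+$, and $S-\varphi_i$ is independent of $r_i$. The right-hand side is therefore at most $B_1s/2+B_0(h+s/2)\le Bs/2+B^2$. This implies $s\le1.3B$. ∎

## 3 Mismatch as a Design Tool

One might expect a regulator who knows $v$ to base its rule on true welfare. We begin by showing that this can forfeit almost all of the attainable gain.

**Example 4 (Matching utilities can be ineffective).** Let $v_i\equiv1$, and let there be one advantaged segment, with $r_j=1$. The protected revenues are independent, and each equals $1/n$ or $-2$ with probability $1/2$.

Call a regulation *welfarist* if membership of $(c,\tau)$ in its menu depends on the protected approval rates only through the true welfare $\sum_ic_i$. Demographic Parity, the four-fifths rule, welfare floors, and arbitrary fines on the welfare gap are all welfarist.

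Consider a welfarist regulation with price at most $1$. By symmetry, the bank's payoff depends only on the number $N$ of profitable protected segments. Denote it by $\Pi_N\in[0,2]$. Let $x(r)$ be the total lending to unprofitable segments. Since $0\le\Pi\le2-2x$, we have $x\le1$.

A bank with one more profitable segment can move all of this lending to that segment without changing true welfare. Hence $\Pi_{N+1}\ge\Pi_N+2x(r)$ for $N<n$, and
$$G_v\le\mathbb Ex\le\sum_{N<n}\binom nN2^{-n}\cdot\frac{\Pi_{N+1}-\Pi_N}{2}\le\max_N\binom nN2^{-n}\le\frac1{\sqrt n}.$$

Now consider the WE constraint $c_j\le\sum_i\min\{3c_i,1/n\}$. Until $c_i$ reaches $1/(3n)$, each unit of unprofitable lending costs $2$ and releases revenue $3$. The bank therefore lends $1/(3n)$ to every unprofitable segment, and the gain is $1/6$.

A welfarist rule cannot distinguish additional loans from fluctuations in the loans that would be made anyway. The mismatched utilities filter out most of these fluctuations.

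### 3.1 Can one WE constraint compete with every regulation?

Example 4 might suggest that ever more elaborate regulations yield ever larger gains. Our main theorem shows that, under independence and predictability, choosing the assumed utilities and the baseline is enough up to a constant factor.

**Theorem 5.** *Let the prior be independent and $\gamma$-predictable.*

*(a) For every harmless regulation $M$ with price at most $\rho$, there is a WE constraint $K$ with price at most $\rho$ such that*
$$G_v(K)\ge\frac{\gamma}{12}\,G_v(M)\qquad\text{for all }v.$$
*Under $K$, every profitable advantaged segment is always approved at a rate of at least $1-\rho$.*

*(b) For every regulation $M$ with price at most $1$, harmless or not, there is a WE constraint $K$ such that*
$$G_v(K)\ge\frac{\gamma}{17}\cdot\frac{B_1}{B}\,G_v(M)\qquad\text{for all }v.$$

The same $K$ works for all $v$. The guarantee therefore applies to a regulator who averages over possible utilities, and to one who considers the worst case over a set of them. By taking $v$ to vanish outside a set of segments, it also applies separately to every subgroup made up of segments.

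The proof uses the following approximate converse to Proposition 3.

**Lemma 6 (Implementation).** *Let the prior be independent, and let $\pi,z,Z$ be as in Definition 1. Let $t>0$ and $\rho\in(0,1]$, and suppose that the supply curves $y$ satisfy*
$$2h+m+t\big(2s+\sqrt{hm}\big)\le\rho z.\tag{4}$$
*Define a WE constraint $K$ by*
$$f_i(x)=\int_0^\infty\min\{x,y_i(\kappa)\}\,d\kappa,\qquad f_j(x)=\pi_j(x-1+\rho)^+,\qquad\theta=\Big(\sum_i\mathbb EU_i(k_i)-h-ts\Big)^+.$$
*Then $K$ has price at most $\rho$, and it approves every profitable advantaged segment at a rate of at least $1-\rho$. With a suitable recommendation,*
$$G_v(K)\ge\mathbb P(Z\ge z)\Big(1-\frac2{1+t^2}\Big)G_v(y)\qquad\text{for all }v.$$

In words, a protected borrower's assumed utility is the largest loss at which the supply curve would approve her. The baseline removes the predictable part of the bank's rent.

**Proof of Lemma 6.** The functions satisfy Definition 2; continuity of $f_i$ follows from dominated convergence. Approving an advantaged segment at rate $1-\rho$ adds nothing to $W_1$, and approving a protected segment is always permitted. This proves the claims about the price and the approval rates. Put $w=\rho z$.

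*Step 1: a target for the bank.* For all $k\ge0$ and $x\in[0,1]$, splitting the integral at $k$ gives
$$f_i(x)\le kx+U_i(k).$$
Equality holds at $x=y_i(k)$ if $k>0$, and at $x=1$ if $k=0$. Define the target $\hat x\in[0,1]^I$ by $\hat x_i=y_i(k_i)$ if $k_i>0$, and $\hat x_i=1$ otherwise. Then $\hat x$ maximizes every summand of
$$\Lambda(x)=\sum_i\big(f_i(x_i)-k_ix_i\big),$$
and $\Lambda(\hat x)=\sum_iU_i(k_i)$. Also, $T_i:=f_i(\hat x_i)=U_i(k_i)+C_i$ lies in $[0,h]$.

Let $\mathcal E$ be the event that
$$\text{(i) }\sum_iU_i(k_i)\ge\theta,\qquad\text{(ii) }\sum_iT_i\le\theta+w,\qquad\text{(iii) }Z\ge z.$$

*Step 2: on $\mathcal E$, some best response lends at least $\hat x$.* Fix $r\in\mathcal E$. For $e\ge0$, let $H(e)$ be the largest revenue from the advantaged group subject to $W_1\le e$. We claim that
$$H(e')-H(e)\ge e'-e\qquad\text{for }0\le e\le e'\le w.\tag{5}$$
When fully approved, the segments with $r_j\ge\pi_j>0$ contribute $\rho Z\ge w$ to $W_1$. At an optimum for $e$ they contribute at most $e$. We can therefore raise their rates until $W_1$ has grown by $e'-e$. Since $r_j\ge\pi_j$, revenue grows by at least as much, which proves (5).

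The bank can restrict attention to protected approval vectors $x$ with $x_i=1$ whenever $k_i=0$. Write $e(x)=W_0(x)-\theta$. Up to the constant $R_0(r)$, the bank maximizes
$$\Psi(x)=H\big(e(x)^+\big)-k\cdot x .$$
By (i) and (ii), $0\le e(\hat x)\le w$. Let $x$ maximize $\Psi$. There are three cases.

- If $e(x)\le0$, then (i) and (5) give $\Psi(x)\le H(0)\le H(0)+\Lambda(\hat x)-\theta\le\Psi(\hat x)$.
- If $0<e(x)\le e(\hat x)$, then (5) gives $\Psi(\hat x)-\Psi(x)\ge\Lambda(\hat x)-\Lambda(x)\ge0$.
- If $e(x)>e(\hat x)$, move along the line from $\hat x$ to the coordinatewise maximum of $x$ and $\hat x$. By continuity, some point $x'$ on this line has $W_0(x')=W_0(x)$. Each $x_i'$ lies between $\hat x_i$ and $x_i$, so concavity and Step 1 give $\Lambda(x')\ge\Lambda(x)$. Hence $k\cdot x'\le k\cdot x$ and $\Psi(x')\ge\Psi(x)$.

In each case some maximizer is at least $\hat x$ in every coordinate. For every $r$, recommend a best response that minimizes $\sum_i(\hat x_i-c_i)^+$. The menu is compact, so this choice can be made measurably.

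*Step 3: $\mathcal E$ is likely, whatever $r_i$ is.* Fix $i$ and condition on $r_i$. If (i) fails, then $\theta>0$. Since $U_i(k_i)-\mathbb EU_i(k_i)\ge-h$, it follows that
$$\sum_{l\ne i}\big(U_l(k_l)-\mathbb EU_l(k_l)\big)<-ts.$$
This sum has standard deviation at most $s$.

Next, (4) implies $\theta+w\ge\sum_l\mathbb ET_l+h+t(s+\sqrt{hm})$. Since $T_i-\mathbb ET_i\le h$, a failure of (ii) implies
$$\sum_{l\ne i}(T_l-\mathbb ET_l)>t\big(s+\sqrt{hm}\big).$$
This sum has standard deviation at most $s+\sqrt{hm}$, because $0\le C_l\le h$ gives $\sum_l\operatorname{Var}C_l\le hm$.

Both sums are independent of $r_i$. By Cantelli's inequality, each failure has conditional probability at most $1/(1+t^2)$. Condition (iii) is independent of all protected revenues, so
$$\mathbb P(\mathcal E\mid r_i)\ge\mathbb P(Z\ge z)\Big(1-\frac2{1+t^2}\Big).$$
Since $K$ is harmless, Step 2 gives
$$G_v(K)\ge\sum_i\mathbb E\big[v_i(r_i)\,y_i(k_i)\,\mathbf 1\{r_i<0\}\,\mathbb P(\mathcal E\mid r_i)\big],$$
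and the lemma follows. ∎

The theorem now follows by scaling down the supply curves of $M$.

**Proof of Theorem 5.** Let $y$ be given by Proposition 3 and take $t=2$, so that $1-2/(1+t^2)=3/5$.

In case (a), the left-hand side of (4) is at most $7\rho B_1$. Hence $\delta y$ satisfies (4) for $\delta=z/(7B_1)\le1$. Lemma 6 gives
$$G_v(K)\ge\frac35\,\mathbb P(Z\ge z)\,\delta\,G_v(y)\ge\frac{3\gamma}{35}\,G_v(y)\ge\frac\gamma{12}\,G_v(M).$$

In case (b), the left-hand side of (4) is at most $10.2B$. Apply Lemma 6 to $\delta y$ with $\rho=1$ and $\delta=z/(10.2B)$, and note that $(3/5)/10.2=1/17$. ∎

### 3.2 Who pays in a large market?

Under the constraint of Theorem 5(a), the advantaged group may lose up to a $\rho$ fraction of its loans. When segments are small, the baseline can be set so that this rarely happens and almost no gain is lost.

**Theorem 7.** *Let the prior be independent, let the advantaged revenues be known, and suppose that $k_i\le\bar k_i$ almost surely. Put*
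$$\sigma=\Big(\sum_i\bar k_i^2\Big)^{1/2},\qquad\varepsilon=\Big(\frac{\sigma}{\rho B_1}\Big)^{1/3}.$$
*For every harmless regulation $M$ with price at most $\rho$, there is a WE constraint $K$ with price at most $\rho$ such that $G_v(K)\ge(1-7\varepsilon)G_v(M)$ for all $v$. Under $K$, every profitable advantaged segment has an expected approval rate of at least $1-7\varepsilon\rho$.*

For example, if the losses are of order $1/n$ and $\rho B_1$ is fixed, then $\varepsilon=O(n^{-1/6})$. In the limit, the bank alone pays for the additional loans. The proof is in Appendix A.

### 3.3 Which assumptions are needed?

The baseline, independence, and predictability cannot be removed from Theorem 5.

**Proposition 8.** *For every $n\ge2$, there are priors and underlying utilities of each of the following kinds.*

*(a) The prior is independent and the advantaged revenues are known. Some WE constraint has gain at least $1/3$, but every WE constraint with $\theta=0$ has gain at most $2/n$.*

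*(b) There are $2n$ correlated protected segments and the advantaged revenues are known. Some harmless regulation has gain $1$, but every WE constraint has gain at most $8/\sqrt n$.*

*(c) The prior is independent and the advantaged revenues are uncertain. Some harmless regulation has gain $n$, but every WE constraint has gain at most $6\sqrt n+8$.*

Correlation within local markets can still be accommodated, provided that the assumed welfare treats each market as a whole.

**Proposition 9.** *Partition $I$ into markets whose revenue vectors are independent, allowing arbitrary correlation within each market. Suppose that the advantaged revenues are known. Then Theorem 5(a) holds with $\gamma=1$ if $W_0$ may be a sum, over markets, of continuous concave nondecreasing functions of the market's approval vector.*

Appendices B and C prove these two propositions.

## 4 Computing Approximately Optimal Constraints

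The regulator does not need to find a good regulation $M$ first. It can optimize directly over supply curves. Let $\mathrm{OPT}_v(\rho)$ be the supremum of the gain over harmless regulations with price at most $\rho$, and define
$$\Phi_v(b)=\sup\big\{G_v(y):\ h(y)\le b,\ \ m(y)\le b,\ \ s(y)\le b/2\big\}.\tag{6}$$

**Corollary 10.** *If the prior is independent and $\gamma$-predictable, then*
$$\frac\gamma{12}\,\Phi_v(\rho B_1)\le\mathrm{OPT}_v(\rho)\le\Phi_v(\rho B_1).$$
*Every $y$ feasible for $b=\rho B_1$ yields a WE constraint with price at most $\rho$ and gain at least $\frac{\gamma}{12}G_v(y)$. If each protected revenue has finite support, then (6) is a second-order cone program with one variable per negative support point.*

**Proof of Corollary 10.** The upper bound is Proposition 3(a). The proof of Theorem 5(a) uses only the three inequalities in (6), which gives the constraint and the lower bound.

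Let $\kappa_1<\dots<\kappa_L$ be the possible positive losses of segment $i$, and put $\kappa_0=0$. Replace $y_i$ by the step function that equals $y_i(\kappa_l)$ on $(\kappa_{l-1},\kappa_l]$ and vanishes beyond $\kappa_L$. This preserves $G_v$ and $m$. It weakly decreases $U_i(0)$ and every difference $|U_i(k)-U_i(k')|$, and hence also $h$ and $s$.

The gain, the costs, and the rents are linear in the step heights, and $s$ is the Euclidean norm of a linear function of them. The remaining constraints say that the heights are nonincreasing and lie in $[0,1]$. ∎

The program's size depends on the marginal supports, although the number of possible banks is exponential in $n$. A regulator with finitely many candidate utilities can maximize the smallest of their gains over the same feasible set, with the same guarantee.

## 5 Conclusions

Under independence and predictability, comparing the assumed welfare of two groups is an approximately optimal way to help the protected group. The assumed utilities must be chosen for the incentives they create, and setting them equal to the true utilities can be far from optimal.

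Our analysis has limits. It treats binary decisions and a known prior, and we do not know the best constant in Theorem 5. We also measure the price in the worst case, so in a small market our constraint may cost more on average than the regulation it imitates. It remains open whether one constraint can also match the expected losses of the bank and of the advantaged group up to constant factors.

## References

Al-Najjar, N. I.; and Smorodinsky, R. 2000. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92(2).

Babaioff, M.; Immorlica, N.; Lucier, B.; and Weinberg, S. M. 2020. A simple and approximately optimal mechanism for an additive buyer. *Journal of the ACM* 67(4).

Ben-Porat, O.; Sandomirskiy, F.; and Tennenholtz, M. 2021. Protecting the protected group: Circumventing harmful fairness. In *AAAI*. arXiv:1905.10546.

Blattner, L.; Nelson, S.; and Spiess, J. 2021. Unpacking the black box: Regulating algorithmic decisions. arXiv:2110.03443.

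Corbett-Davies, S.; Pierson, E.; Feller, A.; Goel, S.; and Huq, A. 2017. Algorithmic decision making and the cost of fairness. In *KDD*.

Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51.

Frankel, A. 2016. Delegating multiple decisions. *American Economic Journal: Microeconomics* 8(4).

Hardt, M.; Price, E.; and Srebro, N. 2016. Equality of opportunity in supervised learning. In *NeurIPS*.

Hartline, J. D.; Shan, L.; Li, Y.; and Wu, Y. 2023. Optimal scoring rules for multi-dimensional effort. In *COLT*. arXiv:2211.03302.

Hossain, S.; Mladenovic, A.; and Shah, N. 2020. Designing fairly fair classifiers via economic fairness notions. In *The Web Conference*.

Hu, L.; and Chen, Y. 2020. Fair classification and social welfare. In *Conference on Fairness, Accountability, and Transparency*.

Jackson, M. O.; and Sonnenschein, H. F. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75(1).

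Kartik, N.; Kleiner, A.; and Van Weelden, R. 2021. Delegation in veto bargaining. *American Economic Review* 111(12).

Kleiner, A. 2022. Optimal delegation in a multidimensional world. arXiv:2208.11835.

Liu, L. T.; Dean, S.; Rolf, E.; Simchowitz, M.; and Hardt, M. 2018. Delayed impact of fair machine learning. In *ICML*.

Lubell, D. 1966. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1(2).

Mailath, G. J.; and Postlewaite, A. 1990. Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57(3).

Mittelstadt, B.; Wachter, S.; and Russell, C. 2023. The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404.

Rambachan, A.; Kleinberg, J.; Mullainathan, S.; and Ludwig, J. 2020. An economic approach to regulating algorithms. NBER working paper.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

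Saig, E.; Talgam-Cohen, I.; and Tolkowsky, Y. 2026. Multitask contracts: Realizing the value of bundling. arXiv:2612.06008.

## Appendix A: Large Markets

**Proof of Theorem 7.** If $\varepsilon=0$ or $\varepsilon\ge1/7$, the vacuous constraint suffices. Otherwise put $b=\rho B_1$, so that $\sigma=\varepsilon^3b$.

Take $y$ from Proposition 3 and set $y_i=0$ above $\bar k_i$. This preserves the gains and the bound $m\le b$. Now $0\le U_i\le\bar k_i$, so $h\le\sigma$ and $s\le\sigma/2$. For $t=\varepsilon^{-1/2}$,
$$2h+m+t\big(2s+\sqrt{hm}\big)\le m+\big(2\varepsilon^3+\varepsilon^{5/2}+\varepsilon\big)b\le m+4\varepsilon b .$$
Put $\delta=1/(1+4\varepsilon)$ and $w=\delta(m+4\varepsilon b)\le b$. Apply Lemma 6 to $\delta y$, with $\pi_j=r_j^+$, $z=B_1$, and $w/B_1\le\rho$ in place of $\rho$. The resulting constraint satisfies
$$G_v(K)\ge(1-2\varepsilon)\,\delta\,G_v(y)\ge(1-6\varepsilon)\,G_v(M).$$

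For the rest of the proof, use the notation of Lemma 6 for the profile $\delta y$, while $m$ still denotes $m(y)$. Here $H(e)=H(0)+\min\{e,w\}$. Given the protected approval vector $x$, it is therefore optimal to approve all profitable advantaged segments at the common rate
$$1-\frac{\big(w-e(x)^+\big)^+}{B_1},$$
and we recommend this choice.

On $\mathcal E$ we have $x\ge\hat x$. Since $\theta\le\sum_i\mathbb EU_i(k_i)$,
$$e(x)\ge\sum_iT_i-\theta\ge\delta m+\sum_i(T_i-\mathbb ET_i).$$
So on $\mathcal E$ the numerator above is at most $4\varepsilon b+|\sum_i(T_i-\mathbb ET_i)|$. The $T_i$ are independent and lie in $[0,\bar k_i]$, so the last term has expectation at most $\sigma/2\le\varepsilon b$.

The complement of $\mathcal E$ has probability at most $2\varepsilon$, and there the numerator is at most $b$. Its expectation is thus at most $7\varepsilon b$. Dividing by $B_1$ completes the proof. ∎

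## Appendix B: Lower Bounds

Parts (b) and (c) of Proposition 8 use the following lemma. It adapts the anti-concentration argument of Erdős (1945), using the random chains of Lubell (1966).

**Lemma 11.** *Fix a WE constraint, a number $\eta\in(0,1)$, and a protected segment $l$. Let $D$ be a set of $d$ other protected segments such that*
$$f_i(1)-f_i(\eta)\ge f_l(1)-f_l(\eta)\qquad\text{for all }i\in D.$$
*Fix the revenues outside $D$, with $R_1(r)=\beta>0$ and $r_l=-\beta/2$. Let the revenues in $D$ be independent, each equal to $1$ or $-L$ with probability $1/2$, where $L\ge\beta/\eta$. Then $\mathbb Ec_l\le\eta+3/\sqrt{d+1}$.*

**Proof of Lemma 11.** Let $A\subseteq D$ be the set of profitable segments in $D$. Put $V(A)=\Pi-R_0$ and $x(A)=(c_l-\eta)^+$. The bank may lend only to profitable protected segments, so $0\le V(A)\le\beta-\sum_ik_ic_i$. In particular, $c_i\le\eta$ for $i\in D\setminus A$.

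If such a segment $i$ becomes profitable, the bank can raise $c_i$ to $1$ and lower $c_l$ to $\min\{c_l,\eta\}$ without decreasing $W_0$. Hence
$$V(A\cup\{i\})-V(A)\ge\tfrac\beta2\,x(A).$$
Along any maximal chain of subsets of $D$, the values of $x$ therefore sum to at most $2+x(D)\le3$.

A uniform subset of $D$ can be generated by drawing a uniform maximal chain and an independent binomial level. Each level has probability at most $1/\sqrt{d+1}$, so $\mathbb Ex\le3/\sqrt{d+1}$. ∎

**Proof of Proposition 8.**

(a) Let $v_i\equiv1$, and take one advantaged segment with $r_j=1$. Independently across $i$, let $r_i=-1/2$ with probability $1/n$ and $r_i=1$ otherwise.

Consider the constraint $c_j\le(\sum_ic_i-(n-1))^+$. When exactly one segment is unprofitable, the bank approves it in full. The gain is thus at least $(1-1/n)^{n-1}\ge1/3$.

Now take any WE constraint with $\theta=0$. The function $H(e)=\max\{c_j:f_j(c_j)\le e\}$ is concave and nondecreasing, with values in $[0,1]$. Let $F=\sum_if_i(1)$, and let $F_-$ be the same sum over the unprofitable segments. If $F=0$, the gain is zero. Otherwise, since the bank could reject all unprofitable segments, its total lending $x$ to them satisfies
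$$x/2\le H(F)-H(F-F_-)\le F_-/F .$$
As $\mathbb EF_-=F/n$, the gain is at most $2/n$.

(b) Again let $v_i\equiv1$, and take one advantaged segment with $r_j=1$. The protected segments are $1,\dots,n$ and $1',\dots,n'$. Draw $l$ uniformly from $\{1,\dots,n\}$, and set $r_l=-1/2$ and $r_{l'}=1$. Every other primed segment has revenue $-n$. Every other unprimed segment independently has revenue $1$ or $-n$, each with probability $1/2$.

The regulation $c_j\le\max_i\min\{c_i,c_{i'}\}$ is harmless and permits $c=0$. Under it the bank approves segment $l$ in full, so the gain is $1$.

Given a WE constraint, put $\eta=1/n$ and sort the unprimed segments by decreasing $f_i(1)-f_i(\eta)$. Condition on $l$, let $D$ consist of the segments that precede it, and condition also on the revenues outside $D$. Lemma 11 applies with $\beta=1$ and $L=n$. Averaging over $l$ gives $\mathbb Ec_l\le1/n+6/\sqrt n$. Total lending to segments with revenue $-n$ is at most $1/n$. The gain is therefore at most $8/\sqrt n$.

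(c) Put $\eta=1/n$, $p_l=\eta^l$, $\beta_l=\eta^{-2l}$, and $L=\beta_n/\eta$. There are $n$ advantaged segments $j_1,\dots,j_n$, of which at most one is *active*. Segment $j_l$ is active with probability $p_l$ and then has revenue $\beta_l$. Inactive segments have revenue $0$.

Independently of everything else, protected segment $l$ is *marginal*, with $r_l=-\beta_l/2$, with probability $\eta^2$. Otherwise its revenue is $1$ or $-L$ with equal probabilities. Let $v_l=1/(\eta^2p_l)$ when segment $l$ is marginal, and $v_l=0$ otherwise.

The regulation that requires $c_{j_l}\le c_l$ for all $l$ is harmless and permits $c=0$. It makes the bank approve a marginal segment $l$ exactly when $j_l$ is active, so its gain is $n$.

Given a WE constraint, let $d_l$ be the number of segments that precede $l$ in decreasing order of $f_i(1)-f_i(\eta)$. Condition on $l$ being marginal. If no advantaged segment is active, then $c_l=0$. The other cases contribute to the conditional expectation of $c_l$ as follows.

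- If $j_a$ is active with $a<l$, then $c_l\le2\beta_a/\beta_l$. These cases contribute at most $\sum_{a<l}2p_a\beta_a/\beta_l\le4\eta p_l$.
- The cases with $a>l$ have total probability at most $2\eta p_l$.
- Suppose that $j_l$ is active. Another protected segment is marginal with probability at most $\eta$, and otherwise Lemma 11 applies. This case contributes at most $p_l\big(2\eta+3/\sqrt{d_l+1}\big)$.

The gain is therefore at most $\sum_l\big(8\eta+3/\sqrt{d_l+1}\big)\le8+6\sqrt n$. ∎

## Appendix C: Correlation within Markets

**Proof of Proposition 9.** Let $M$ be harmless with price at most $\rho$, and put $b=\rho B_1$. Define $Q$ as in the proof of Proposition 3(a). Neither the identity $Q(r)=Q(\bar r)$ nor inequality (3) used independence.

For a market $a$, write $r_a,k_a,c_a$ for the corresponding subvectors. Put $y_a(r_a)=\mathbb E\,c_a(r_a,r_{-a})$, where the expectation is over $r_{-a}$. For vectors $k\ge0$, put
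$$U_a(k)=\mathbb EQ(-k,r_{-a})-\inf_{k'\ge0}\mathbb EQ(-k',r_{-a})\in[0,b].$$
Then $\mathbb E[Q\mid r_a]$ differs from $U_a(k_a)$ by a constant. The argument of Proposition 3(a), with markets in place of segments, gives
$$\sum_a\mathbb E[k_a\cdot y_a(r_a)]\le b,\qquad\sum_a\operatorname{Var}U_a(k_a)\le b^2/4 .$$
By (1) and harmlessness, $Q(-k,r_{-a})\ge Q(r)-c_a(r)\cdot(k-k_a)$. Averaging over $r_{-a}$ yields
$$U_a(k)+k\cdot y_a(r_a)\ge U_a(k_a)+k_a\cdot y_a(r_a)\qquad\text{for all }k\ge0.\tag{7}$$

Define $W_0(c)=\sum_af_a(c_a)$, where
$$f_a(x)=\inf_{k\ge0}\big\{U_a(k)/7+k\cdot x\big\}.$$
This function is concave, nondecreasing, upper semicontinuous, and zero at $0$. A finite upper semicontinuous concave function on a polytope is continuous (Rockafellar 1970, Theorem 10.2), so $f_a$ is continuous on the cube.

Let $\hat x_a$ equal $y_a(r_a)/7$ on the unprofitable segments and $1$ on the others. By (7), the infimum defining $f_a(\hat x_a)$ is attained at $k_a$. Hence $\hat x_a$ maximizes $f_a(x)-k_a\cdot x$, with value $U_a(k_a)/7$. Moreover, $0\le f_a(\hat x_a)\le b/7$.

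Choose $f_j$ and $\theta$ as in Lemma 6, with rents $U_a/7$, $\pi_j=r_j^+$, $z=B_1$, and $t=2$. In place of $h,m,s$, use their upper bounds $b/7,\ b/7,\ b/14$. These values satisfy (4), and Step 3 of that proof gives $\mathbb P(\mathcal E\mid r_a)\ge3/5$.

Since the advantaged revenues are known, $H(e)=H(0)+\min\{e,b\}$. On $\mathcal E$, every $x$ therefore satisfies
$$\Psi(x)\le H(0)+\max\{0,\Lambda(x)-\theta\}\le H(0)+\Lambda(\hat x)-\theta=\Psi(\hat x).$$
Thus $\hat x$ is a best response on $\mathcal E$, and we recommend it there. The constraint is harmless, so its gain is at least $\frac35\cdot\frac17\,G_v(M)\ge\frac1{12}G_v(M)$. The bounds on the price and on the advantaged approval rates follow as in Lemma 6. ∎
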